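# The Additive Term in the Game of Prediction with Expert Advice

Claude

*Autonomous unpublished manuscript*

## 1. MAIN RESULT

We work in the protocol of Vovk [13]. A *game* $(\Omega,\Gamma,\lambda)$ consists of a set $\Omega$ of outcomes, a set $\Gamma$ of predictions, and a loss function $\lambda:\Omega\times\Gamma\to[0,\infty]$. Each trial has three steps.

1. The environment announces the advice $\gamma_1,\dots,\gamma_n\in\Gamma$ of $n$ experts.
2. The learner replies with $\delta\in\Gamma$.
3. The environment announces $\omega\in\Omega$. The learner is charged $\lambda(\omega,\delta)$ and expert $i$ is charged $\lambda(\omega,\gamma_i)$.

Their total losses after $t$ trials are $L_t$ and $L_t(i)$. As in [13], $\Gamma$ is compact and each $\lambda(\omega,\cdot)$ is continuous. Throughout, $0\cdot\infty:=0$.

Fix $c\in[1,\infty]$. A vector $r\in[0,\infty[^n$ is *attainable* if some deterministic strategy for the learner guarantees

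$$L_t\le cL_t(i)+r_i,\qquad\forall t,i.\tag{1}$$

Let $R_n(c)$ be the infimum of those $R$ for which $(R,\dots,R)$ is attainable with $n$ experts. For $a\in\,]0,\infty[$ put

$$K(a):=\sup\Big\{\sum_{i=1}^n e^{-r_i/a}\ \Big|\ n\ge1,\ r\text{ attainable}\Big\}.$$

For a simple (finitely supported) probability distribution $P$ in $\Gamma$, put

$$u_a(\omega,\gamma):=e^{-c\lambda(\omega,\gamma)/a},\qquad g_{a,P}(\omega):=-a\ln\sum_\gamma P(\gamma)u_a(\omega,\gamma).$$

Call $a$ *admissible* if

$$\forall P\ \exists\delta\ \forall\omega:\quad\lambda(\omega,\delta)\le g_{a,P}(\omega),\tag{2}$$

and let $A=A(c)\in[0,\infty]$ be the infimum of the admissible $a$.

The main theorem of [13] says that, for finite $c$, the best coefficient $a$ in a bound $cL_t(i)+a\ln n$ valid for all $n$ is $A$, the coefficient given by the Aggregating Algorithm. Its proof yields $R_n(c)=(A+o(1))\ln n$. Watkins later showed that there is no error term when $c=1$ (see [14]), by an argument that does not extend to $c>1$. We show that in large classes of games the error term is bounded for every $c$.

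A game is *convex* if for each simple $P$ some $\delta$ satisfies $\lambda(\omega,\delta)\le\sum_\gamma P(\gamma)\lambda(\omega,\gamma)$ for all $\omega$.

**Theorem 1.** *Let $c\in[1,\infty]$.*

*(a) In every game, $K(a)<\infty$ for $0<a<A$. Moreover, $R_n(c)\le A\ln n$ and $R_n(c)/\ln n\to A$.*

*Suppose, in addition, that $0<A<\infty$ and $\lambda\le B<\infty$.*

*(b) If the game is convex, with any set of outcomes, then $K(A)\le e^{3+B/A}$, and for every $n$*

$$A\ln n-3A-B\ \le\ R_n(c)\ \le\ A\ln n.\tag{3}$$

*(c) If $|\Omega|\le3$, or if both $\Omega$ and $\Gamma$ are finite, then $K(A)<\infty$ and $R_n(c)=A\ln n-O(1)$.*

The bounds on $K(A)$ also cover strategies that treat the experts unequally. If any strategy guarantees (1), then the Aggregating Algorithm with suitable initial weights guarantees (1) with $r_i+A\ln K(A)$ in place of $r_i$ (Lemma 2). In case (b) the surcharge is at most $3A+B$, whatever $n$ and $r$ are.

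The next theorem shows that boundedness cannot be dropped from (b) or (c), that convexity cannot be dropped from (b), and that "3" cannot be replaced by "4" in (c). In each case the error $o(\ln n)$ admits no improvement at all.

**Theorem 2.** *Let $1<c<\infty$ and $0\le f(n)=o(\ln n)$. There are a convex game with two outcomes and a bounded game with four outcomes, in each of which $A(c)=1$ and $R_n(c)\le\ln n-f(n)$ for all large $n$.*

For finite $c$, the limit in Theorem 1(a) is Vovk's result. For $c=\infty$, part (a) solves the problem posed in [13, Sect. 7]; see (4) below. Theorem 1 is proved in Sections 3–6 and Theorem 2 in Section 7.

## 2. EXAMPLES

The values of $A$ in the first two examples come from [13, Sect. 2]. In them $\beta\in\,]0,1[$ and $c=A\ln(1/\beta)$.

**Example 1** (Simple prediction game). For the zero-one loss on $\{0,1\}$ we have $1/A=\ln\frac{2}{1+\beta}$. By (c), the additive term of the Weighted Majority Algorithm is within a constant, independent of $n$, of the best possible.

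**Example 2** (Absolute loss and Freund–Schapire games). For the absolute loss, $1/A=2\ln\frac2{1+\beta}$. For the allocation game with $k$ actions, $1/A=k\ln\frac{k}{k+\beta-1}$. Both games are convex, so (3) holds with $B=1$.

The gap $A\ln n-R_n(c)$ need not converge. For the absolute loss with binary outcomes, $R_n(\infty)=\frac12(j-1+n/2^j)$ when $2^j\le n<2^{j+1}$ [2], while $A(\infty)\ln n=\log_4n$.

**Example 3** (The gap $3A+B$ is asymptotically attained). Let $c=\infty$, $\Omega=\{0,1\}$, $\Gamma=[0,1]$, and

$$\lambda(0,\gamma):=\gamma/N,\qquad\lambda(1,\gamma):=1-\gamma,$$

where $N$ is large. This game is convex, with $B=1$. In (2) it suffices to consider $P$ concentrated on $\{0,1\}$, which gives

$$1/A=\min_{0<q<1}\big(-N\ln(1-q)-\ln q\big)=\ln N+O(1).$$

Let the learner predict 1 unless all experts whose loss is still zero predict 0. As long as such an expert remains, each nonzero charge to the learner equals $1/N$ and eliminates at least one of them. Hence $R_n(\infty)\le(n-1)/N$. For $n=\lfloor N/\ln N\rfloor$, both $A\ln n-R_n(\infty)$ and $3A+B$ tend to 1 as $N\to\infty$.

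## 3. FUNCTION $A(c)$

**Lemma 1.** *Every finite $a>A$ is admissible. So is $A$ itself if $0<A<\infty$.*

*Proof.* The number $e^{-g_{a,P}(\omega)}$ is the power mean of order $1/a$ of the numbers $e^{-c\lambda(\omega,\gamma)}$. Hence $g_{a,P}(\omega)$ is continuous and nondecreasing in $a$, which gives the first assertion. For fixed $P$ and $a>A$, the sets $\{\delta\mid\lambda(\cdot,\delta)\le g_{a,P}\}$ are closed, nonempty and nested. By compactness they have a common point, and this point satisfies (2) at $a=A$. ∎

For finite $c$, condition (2) reads $c\ge c(e^{-c/a})$ in the notation of [13]. So the function $A$ describes the separation curve of that paper.

For $c=\infty$, $u_a(\omega,\gamma)$ is the indicator of $\lambda(\omega,\gamma)=0$, and

$$A(\infty)=\sup_P\ \inf_\delta\ \sup_\omega\ \frac{\lambda(\omega,\delta)}{-\ln P\{\gamma\mid\lambda(\omega,\gamma)=0\}},\tag{4}$$

where $0/0$ and $\infty/\infty$ are read as 0. By Theorem 1(a), this is the infimum of those $a$ for which the learner can keep $L_t\le a\ln n$, for every $n$, as long as some expert has zero loss. Section 7 of [13] asks for a formula for this infimum.

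## 4. STRATEGIES FOR THE LEARNER

Fix $a$ and $r$. The *position* after $t$ trials is the vector $w$ with

$$w_i:=\exp\big((L_t-cL_t(i)-r_i)/a\big),$$

where $w_i:=0$ if $cL_t(i)=\infty$. The initial position is $w^0_i=e^{-r_i/a}$, and (1) says that the position stays in $[0,1]^n$. One trial replaces $w$ by $w'$, where

$$w'_i=w_i\,u_a(\omega,\gamma_i)\,e^{\lambda(\omega,\delta)/a}.\tag{5}$$

The following lemma is the guarantee of the Aggregating Algorithm [12, 13].

**Lemma 2.** *If $a$ is admissible and $\sum_ie^{-r_i/a}\le1$, then $r$ is attainable.*

*Proof.* If $w\ne0$, let $P$ give the advice $\gamma_i$ weights proportional to $w_i$, and take $\delta$ from (2). By (5), $\sum_iw_i$ does not increase. If $w=0$, any $\delta$ will do. ∎

Lemmas 1 and 2 and the definition of $K$ give

$$a\ln n-a\ln K(a)\le R_n(c)\le A\ln n.\tag{6}$$

So in Theorem 1 only the assertions about $K$ remain to be proved. We will use just one property of an arbitrary successful strategy.

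**Lemma 3.** *If $r$ is attainable, there is a compact set $\mathcal W\subseteq[0,1]^n$ containing $w^0$ with the following property. For each $w\in\mathcal W$ and each advice $\gamma_1,\dots,\gamma_n$, some reply $\delta$ ensures $w'\in\mathcal W$ for all $\omega$.*

We call such a reply *safe*.

*Proof.* Fix a strategy guaranteeing (1). Let $\mathcal W$ consist of 0 and the closure of the set of positions reachable under this strategy. At 0 every reply is safe.

Let $w=\lim w^k$ with $w^k$ reachable. Let $\delta_k$ be the strategy's reply to the given advice after a history leading to $w^k$, and let $\delta$ be a cluster point of $(\delta_k)$. Fix $\omega$ and pass to a subsequence with $\lambda(\omega,\delta_k)\to\lambda(\omega,\delta)$. If this limit is finite, (5) shows that $w'$ is a limit of reachable positions. If it is infinite, then $w_i^ku_a(\omega,\gamma_i)\le e^{-\lambda(\omega,\delta_k)/a}\to0$ for each $i$, and so $w'=0$. ∎

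## 5. TWO POTENTIALS

The environment would like to divide the total weight among the predictions in prescribed proportions. It cannot do so exactly, because an expert's weight is indivisible. We will use potentials in which the resulting error is paid for by the growing inequality of the weights. Both lemmas of this section are proved in the Appendix.

For $w\in[0,\infty[^n$ with $W:=\sum_iw_i>0$, put

$$F(w):=W\exp\Big(2\sum_iw_i^2/W^2\Big),$$

and put $F(0):=0$. This function is continuous and homogeneous of degree one, and $W\le F(w)\le e^2W$.

**Lemma 4.** *Let $s\ge1$ and let $p$ be a probability vector. Let $\xi_1,\dots,\xi_n$ be independent, identically distributed, nonnegative random variables with mean 1 and $p_i\xi_i\le1/(16s)$. If a random variable $y\in\,]0,s]$ satisfies*

$$y\,F(p_1\xi_1,\dots,p_n\xi_n)\le F(p),$$

*then $\mathbf E\ln y\le0$.*

Let $S$ be a finite set. Functions $\xi_1,\dots,\xi_m:S\to[0,\infty[$, $m\ge1$, form a *favorable family* if, for each nonempty $J\subseteq\{1,\dots,m\}$, there is a distribution $P$ in $S$ such that

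- $\mathbf E_P\xi_j\ge1$ for all $j\in J$;
- $P\{\xi_j\ne1\}>0$ for at least one $j\in J$.

For such a family put $\Phi(w):=\sum_i\big(w_i+w_i^{1+1/m}\big)$.

**Lemma 5.** *For each favorable family there is $K_0>0$ with the following property. For all $n$ and all $w\in[0,1]^n$ with $\sum_iw_i\ge K_0$, there are $\gamma_1,\dots,\gamma_n\in S$ such that*

$$\Phi\big(w_1\xi_j(\gamma_1),\dots,w_n\xi_j(\gamma_n)\big)>\Phi(w),\qquad j=1,\dots,m.$$

## 6. STRATEGIES FOR THE ENVIRONMENT

We take a point of $\mathcal W$ at which a potential is largest and examine a single trial played from that point.

*Proof of Theorem 1(b).* Let $0<a<A$ and $b:=B/a$. Suppose that an attainable $r$ has $\sum_ie^{-r_i/a}>e^{3+b}$. We will deduce that $a$ is admissible, which is false. Letting $a\uparrow A$ for each fixed $r$ then gives the bound on $K(A)$.

Let $w$ maximize $F$ on $\mathcal W$, so that $F(w)\ge F(w^0)>e^{3+b}$. Then $W=\sum_iw_i>1$. Since $w_i\le1$, we have $F(w)\le We^{2/W}$. The last expression is convex in $W$, so on $[1,16e^b]$ it is at most

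$$\max\big(e^2,\,16e^{b+1/8}\big)<e^{3+b}.$$

Therefore $W>16e^b$. Put $p:=w/W$.

Fix a simple $P$, draw the advice $\gamma_1,\dots,\gamma_n$ independently from $P$, and let $\delta$ be a safe reply to it at $w$. Thus $\delta$ is a random prediction with finitely many values. We claim that

$$\mathbf E\lambda(\omega,\delta)\le g_{a,P}(\omega),\qquad\forall\omega.\tag{7}$$

Fix $\omega$ and put $\mu:=\mathbf Eu_a(\omega,\gamma_1)$. If $\mu\le e^{-b}$, the right-hand side of (7) is at least $B$, and (7) holds. Otherwise put

$$s:=\mu e^b,\qquad\xi_i:=u_a(\omega,\gamma_i)/\mu,\qquad y:=\mu e^{\lambda(\omega,\delta)/a}.$$

Then $s>1$, $0<y\le s$ and $p_i\xi_i\le1/(W\mu)\le1/(16s)$. By (5), $w_i'=Wyp_i\xi_i$. Since $w'\in\mathcal W$, we have $F(w')\le F(w)$, which is the remaining hypothesis of Lemma 4. Its conclusion $\mathbf E\ln y\le0$ is (7).

By convexity, a single prediction has loss at most $\mathbf E\lambda(\omega,\delta)$ for all $\omega$. As $P$ was arbitrary, $a$ is admissible. ∎

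Without convexity the replies cannot be averaged, and we choose the advice deterministically. A *trap at level $a$* consists of a finite set $S\subseteq\Gamma$ and pairs $(\omega_j,t_j)\in\Omega\times[0,\infty[$, $j=1,\dots,m$, such that:

- **(T1)** for each $\delta\in\Gamma$, either $\lambda(\omega_j,\delta)\ge t_j$ for some $j$, or $\lambda(\omega,\delta)>\max_{\gamma\in S}c\lambda(\omega,\gamma)$ for some $\omega$;
- **(T2)** the functions $\xi_j:=e^{t_j/a}u_a(\omega_j,\cdot)$ form a favorable family on $S$.

**Lemma 6.** *If there is a trap at level $a$, then $K(a)<\infty$.*

*Proof.* Let $r$ be attainable and let $w$ maximize $\Phi$ on $\mathcal W$. Suppose $\sum_iw_i\ge K_0$. Take the advice supplied by Lemma 5 and a safe reply $\delta$.

In the first case of (T1), the outcome $\omega_j$ gives $w_i'\ge w_i\xi_j(\gamma_i)$ for all $i$. In the second case, the outcome $\omega$ strictly increases every positive $w_i$. Either way $\Phi(w')>\Phi(w)$, which is impossible. Hence $\sum_iw_i<K_0$, and

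$$\sum_ie^{-r_i/a}\le\Phi(w^0)\le\Phi(w)\le2\sum_iw_i<2K_0.\qquad∎$$

*Proof of Theorem 1(a).* Let $0<a<A$, let $P$ violate (2), and let $S$ be the support of $P$. The open sets $\{\delta\mid\lambda(\omega,\delta)>t\}$, where $g_{a,P}(\omega)<t<\infty$, cover $\Gamma$. A finite subcover provides pairs $(\omega_j,t_j)$ satisfying (T1). Since $\mathbf E_P\xi_j>1$ for all $j$, (T2) holds with the same $P$ for every $J$. Now apply Lemma 6. ∎

*Proof of Theorem 1(c).* First let $c=1$; here we use Watkins's idea. If $r$ and $r'$ are attainable, so is $(r_i+r'_j)_{i,j}$: merge the experts within each group $j$, and then merge the groups. Hence $(\sum_ie^{-r_i/a})^k\le K(a)<\infty$ for all $k$ and all $a<A$. It follows that $K(A)\le1$.

Now let $c>1$. Choose $a_k<A$ with $a_k\to A$ and distributions $P_k$ violating (2) at $a_k$. Put $g_k:=g_{a_k,P_k}$. We will construct a trap at level $A$.

*Finite $\Omega$ and $\Gamma$.* Passing to a subsequence, we find for each $\delta$ an outcome $\omega_\delta$ with $\lambda(\omega_\delta,\delta)>g_k(\omega_\delta)$ for all $k$. Take $S:=\Gamma$ and the pairs $(\omega_\delta,\lambda(\omega_\delta,\delta))$, indexed by $\delta\in\Gamma$. Clearly (T1) holds. Put $X_\delta(\gamma):=\lambda(\omega_\delta,\delta)-c\lambda(\omega_\delta,\gamma)$, so that $\xi_\delta=e^{X_\delta/A}$ and

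$$\sum_\gamma P_k(\gamma)\big(e^{X_\delta(\gamma)/a_k}-1\big)>0.\tag{8}$$

Given a nonempty $J\subseteq\Gamma$, let $\Gamma_J$ be the set of $\gamma$ with $X_\delta(\gamma)\ne0$ for some $\delta\in J$. For $\delta\in J$ only $\Gamma_J$ contributes to (8). So $P_k(\Gamma_J)>0$, and (8) survives conditioning $P_k$ on $\Gamma_J$. A limit point $P$ of the conditioned distributions satisfies $\mathbf E_P\xi_\delta\ge1$ for all $\delta\in J$ and is concentrated on $\Gamma_J$. This proves (T2).

*At most three outcomes.* By Carathéodory's theorem we may assume, without changing $g_k$, that each $P_k$ has at most four atoms. Pass to a subsequence along which their probabilities and their vectors $u_{a_k}(\cdot,\gamma)$ converge. Each limit vector has the form $u_A(\cdot,\gamma)$. For $c<\infty$ this is because the loss vectors form a compact set. For $c=\infty$ it is because the vectors are finite in number and do not depend on $a$.

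Thus $g_k\to g:=g_{A,P}$ for a simple $P$, whose support we denote by $S$. For each $\delta$ there is an outcome $\omega_\delta$ with $\lambda(\omega_\delta,\delta)>g_k(\omega_\delta)$ for infinitely many $k$. Consequently

$$\lambda(\omega_\delta,\delta)>0,\qquad g(\omega_\delta)\le\lambda(\omega_\delta,\delta)\le B.\tag{9}$$

Call $\omega$ *flat* if $u_A(\omega,\cdot)$ is constant on $S$. If at most one outcome were non-flat, some $\delta\in S$ would maximize $u_A(\omega,\cdot)$ over $S$ for all $\omega$ at once. Then $c\lambda(\cdot,\delta)\le g$, contradicting (9) since $c>1$. So at least two outcomes are non-flat, and at most one, say $\omega_0$, is flat.

Take the pairs $(\omega,g(\omega))$ for the non-flat $\omega$. For these, $g(\omega)$ is finite, and the function $\xi$ is nonconstant on $S$ with $P$-mean 1. So (T2) holds. By (9), (T1) holds for every $\delta$ whose $\omega_\delta$ is non-flat. It remains to deal with $\omega_\delta=\omega_0$, which can occur only if $g(\omega_0)<\infty$. There are two cases.

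- Some $\gamma^*\in\Gamma$ has $c\lambda(\omega_0,\gamma^*)<g(\omega_0)$. Add $\gamma^*$ to $S$ and add the pair $(\omega_0,g(\omega_0))$. Now (T1) holds. In (T2), use the point mass at $\gamma^*$ when $J$ consists of the new pair alone, and use $P$ for every other $J$.
- There is no such $\gamma^*$. Then $g_k(\omega_0)\ge g(\omega_0)$ for all $k$. So $\omega_\delta=\omega_0$ implies $\lambda(\omega_0,\delta)>g(\omega_0)=\max_{\gamma\in S}c\lambda(\omega_0,\gamma)$, which is the second alternative in (T1).

Lemma 6 completes the proof. ∎

## 7. GAMES WITH AN UNBOUNDED GAP

Here we prove Theorem 2. For each of the two games we show that $A\ge1$ and that $R_n(c)\le\ln n-f(n)$ for large $n$. Theorem 1(a) then gives $A=1$.

### A convex game with two outcomes

For $\theta>0$ let $C_\theta:=\sup_n(f(n)-\theta\ln n)\in[0,\infty[$, and for $x\ge0$ put

$$\psi(x):=\min\Big\{(1-1/c)x,\ \inf_{\theta>0}(\theta x+C_\theta)\Big\},\qquad\phi(x):=x-\psi(x).$$

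The function $\psi$ is concave and nondecreasing, $\psi(0)=0$, $\psi(x)=o(x)$, and $\psi(\ln n)\ge f(n)$ for large $n$. So $\phi$ is convex, increasing and superadditive, with $x/c\le\phi(x)\le x$ and $\phi(x+y)\le\phi(x)+y$. Put $\phi(\infty):=\infty$.

Let $\Omega:=\{0,1\}$, $\Gamma:=[0,1]$ and $\lambda:=\phi\circ\ell$, where $\ell(1,\gamma):=-\ln\gamma$ and $\ell(0,\gamma):=-\ln(1-\gamma)$. This game is convex. The Bayesian mixture of the advice [4] has logarithmic losses $\ell_k$ satisfying $\sum_{k\le t}\ell_k\le\ln n+\sum_{k\le t}\ell_k(i)$. Therefore

$$L_t\le\phi\Big(\sum_{k\le t}\ell_k\Big)\le\phi(\ln n)+\sum_{k\le t}\ell_k(i)\le\ln n-\psi(\ln n)+cL_t(i).$$

Now let $a$ be admissible. Apply (2) with $P(1)=q\le1/2$ and $P(0)=1-q$. The outcome 0 gives $\delta/c\le-a\ln(1-q)\le2aq$. For small $q$ the outcome 1 then gives

$$\phi\Big(\ln\frac1{2acq}\Big)\le a\ln\frac1q.$$

Letting $q\to0$, we obtain $a\ge1$.

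### A bounded game with four outcomes

Choose a continuous nondecreasing $\varepsilon:[0,1]\to[0,1]$ such that $\varepsilon(0)=0$ and

$$\varepsilon_n:=\varepsilon\Big(\frac1{11n}\Big)\ge\frac{2f(n)+2}{\ln n}\quad\text{for large }n.\tag{10}$$

Put $X:=c/(c-1)$ and $\alpha(s):=s\,e^{-1-\varepsilon(s)-4s}$. The prediction space consists of three isolated points and the interval $[0,1]$. The losses are as follows.

| prediction | $\omega=0$ | $\omega=1$ | $\omega=+$ | $\omega=-$ |
|---|---|---|---|---|
| $\gamma^0$ | $0$ | $1$ | $X/c$ | $X/c$ |
| $\gamma^1$ | $1$ | $0$ | $X/c$ | $X/c$ |
| $\gamma^*$ | $1$ | $1$ | $(X+1)/c$ | $(X-1)/c$ |
| $s\in[0,1]$ | $0$ | $0$ | $X+\alpha(s)$ | $X-s$ |

*No $a<1$ is admissible.* Let $P$ give a small probability $q$ to $\gamma^*$ and probability $(1-q)/2$ to each of $\gamma^0,\gamma^1$. Then $g_{a,P}<1$ at the outcomes 0 and 1. So a prediction satisfying (2) must be some $s\in[0,1]$, with

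$$\alpha(s)\le-a\ln\big(1-q+qe^{-1/a}\big),\qquad s\ge a\ln\big(1-q+qe^{1/a}\big).$$

As $q\to0$, the first inequality forces $s\to0$, and hence $s/\alpha(s)\to e$. But the two inequalities together give $\liminf s/\alpha(s)\ge e^{1/a}>e$.

*A strategy for $n$ experts.* The learner always predicts some $s\in[0,1]$. Call an expert *marked* at a trial if his advice is $\gamma^*$. The learner keeps scores $x_i$, initially 0, and updates them as follows:

- after 0 or 1 they are unchanged;
- after $+$ each score gains $\alpha(s)$, and the marked scores then lose 1;
- after $-$ each score loses $s$, and the marked scores then gain 1.

Since $c(X-1)=X$, all unmarked advice $\gamma$ has $c\lambda(\pm,\gamma)\ge X$. Hence $L_t-cL_t(i)\le x_i$ at all times.

Put $\eta:=1+\varepsilon_n\le2$ and

$$V(x):=\int_{-\infty}^x\max(e^y,e^{\eta y})\,dy.$$

Then $V(0)=1$, $V'$ is increasing, and $V'(x+y)\le e^{\eta y}V'(x)$ for $y\ge0$. The last property implies $V'\le2V$.

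We will choose $s$ so that $H:=\sum_iV(x_i)$ never increases. Then $H\le n$, so $e^{\eta x_i}\le V'(x_i)\le2n$, and (10) gives, for large $n$,

$$R_n(c)\le\frac{\ln2n}{1+\varepsilon_n}\le\Big(1-\frac{\varepsilon_n}2\Big)\ln n+\ln2\le\ln n-f(n).$$

If the outcome $+$ does not increase $H$ when $s=1$, take $s=1$; the outcome $-$ then raises no score. Otherwise, by continuity, there is $s\in[0,1[$ for which the outcome $+$ leaves $H$ unchanged, and we take this $s$. If $s=0$, nobody is marked and no score changes.

So suppose $s>0$, and write $\alpha:=\alpha(s)$. Under the outcome $+$, let $\Delta$ be the total rise of the unmarked terms of $H$. It equals the total fall of the marked terms.

Consider the outcome $-$. For an unmarked expert with score $x$,

$$V(x)-V(x-s)\ge sV'(x-s)\ge se^{-4s}V'(x+\alpha)\ge e^{1+\varepsilon(s)}\big(V(x+\alpha)-V(x)\big).$$

So the unmarked terms fall by at least $e^{1+\varepsilon(s)}\Delta$ in total. For a marked expert,

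$$V(x+1-s)-V(x)\le V(x+1-\alpha)-V(x)\le e^{\eta}\big(V(x)-V(x-1+\alpha)\big),$$

and $e^\eta$ can be replaced by $e$ if $x\le-1$. Thus $H$ does not increase if all marked scores are at most $-1$.

If some marked score exceeds $-1$, then

$$\frac{e^{-2}}2\le(1-\alpha)V'(-2)\le\Delta\le\alpha e^{2\alpha}\sum_iV'(x_i)\le\frac{2ns}e.$$

Hence $s\ge1/(4en)\ge1/(11n)$ and $1+\varepsilon(s)\ge\eta$. Again $H$ does not increase. This completes the proof of Theorem 2. ∎

## 8. CONNECTIONS WITH LITERATURE

The Aggregating Algorithm, and with it the upper bound in Theorem 1, is due to Vovk [12, 13]. Haussler, Kivinen and Warmuth [7] proved its asymptotic optimality at $c=1$ for a class of smooth losses, and [13] did so for general games and all finite $c$. The closest later result is Watkins's theorem, presented in [14], that $R_n(1)=A(1)\ln n$ for each $n$. The case $c=1$ of Theorem 1 is essentially his. Merging in two stages replaces $c$ by $c^2$, which is why $c>1$ needs another method.

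Section 8 of [13] notes that for $c>1$ the bound can be improved at particular values of $n$, and asks in how strict a sense the bound and the algorithm are optimal. Theorems 1 and 2 answer this with respect to the additive term. I know of no earlier lower bound with a bounded error for a general class of games with $c>1$.

Precise results are known for the zero-one and absolute losses when the learner is given a bound on the best expert's loss in advance. They include the Binomial Weights algorithm [3], the work on continuous experts [1, 9], and the results of Brânzei and Peres [2] and of Filmus, Hanneke, Mehalel and Moran [5]. In particular, the case $c=\infty$ was already understood for those two losses. Koolen [8] studies attainable vectors of regrets for the absolute loss with a time horizon.

Several ingredients of the proofs are borrowed. Independently drawn advice and the passage to a finite subcover come from [13]. Splitting weighted chips so as to preserve a potential is the method of liar games and drifting games [11, 3, 10]. The largest-first rule in the proof of Lemma 5 is a variant of Graham's scheduling rule [6]. Example 3 is a convex version of an example of Littlestone and Long, reproduced as Example 8 in [13]. The new steps are the choice of an extremal position, the two potentials of Section 5, the traps at the critical level, and the games of Section 7.

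Two questions remain. Example 3 shows that the coefficient of $B$ in (3) cannot be lowered, but the best coefficient of $A$ is not determined here. The constant in Theorem 1(c) depends on the game and on $c$, and the proof gives no explicit value for it.

## APPENDIX: PROOF OF LEMMAS 4 AND 5

*Proof of Lemma 4.* Put

$$\kappa:=\frac1{16s},\quad z:=\sum_ip_i\xi_i,\quad q:=\sum_ip_i^2,\quad Q:=\sum_ip_i^2\xi_i^2,\quad v:=\operatorname{var}z.$$

Both $p_i\xi_i$ and its mean $p_i$ lie in $[0,\kappa]$. In particular, $Q\le\kappa z$. We first prove the pointwise bound

$$\ln y\le(1-z)+(1-z)^2+2q-2Q(3-2z)+\tfrac{81}{16}(1-z)^4\ln s.\tag{11}$$

Let $z\ge1/3$. The hypothesis says $\ln y\le-\ln z+2q-2Q/z^2$. By convexity, $z^{-2}\ge3-2z$. The function $\ln z+(1-z)+(1-z)^2$ has derivative $(1-z)(1-2z)/z$, vanishes at 1, and equals $10/9-\ln3>0$ at $1/3$. So it is nonnegative on $[1/3,\infty[$, and (11) follows.

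Let $z<1/3$. The last term of (11) is at least $\ln s\ge\ln y$. The other terms have a positive sum, since $2Q(3-2z)\le6\kappa z\le1/8<1-z$. So (11) holds in this case too.

Now take expectations. We have $\mathbf Ez=1$, $\mathbf EQ=q+v$ and $v\le\mathbf EQ\le\kappa$. Independence and the identity $\xi^2(\xi-1)=(\xi+1)(\xi-1)^2+(\xi-1)$ give

$$\mathbf E\big[Q(z-1)\big]=\sum_ip_i^2\,\mathbf E\big[(p_i\xi_i+p_i)(\xi_i-1)^2\big]\le2\kappa v.$$

Since $z-1$ is a sum of independent centered terms of modulus at most $\kappa$,

$$\mathbf E(z-1)^4\le\kappa^2v+3v^2\le4\kappa v.$$

Therefore

$$\mathbf E\ln y\le v\Big(-1+8\kappa+\frac{81}4\kappa\ln s\Big)\le v\Big(-1+\frac12+\frac{81}{64e}\Big)\le0.\qquad∎$$

*Proof of Lemma 5.* Put $\epsilon:=1/m$, $h(x):=x+x^{1+\epsilon}$ and

$$D(x):=x^{1+\epsilon}-1-(1+\epsilon)(x-1).$$

On $[0,\infty[$ the function $D$ is nonnegative and vanishes only at 1.

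Ignore the experts with $w_i=0$. Give each other expert the *mass*

$$y_i:=\tfrac13\big(w_i+(1+\epsilon)w_i^{1+\epsilon}\big)\in[w_i/3,\,w_i].$$

For $x\ge0$,

$$h(w_ix)-h(w_i)=3y_i(x-1)+w_i^{1+\epsilon}D(x)\ \ge\ G(y_i,x),$$

where $G(y,x):=3y(x-1)+y^{1+\epsilon}D(x)$. Let $C$ be the maximum of $3|x-1|+D(x)$ over the finitely many values $x=\xi_j(\gamma)$. For these $x$ and $y\le1$ we have $|G(y,x)|\le Cy$. Also $G(y,1)=0$.

We prove the following by induction on $|J|$.

> *For each $J\subseteq\{1,\dots,m\}$ there is $K_J>0$ with this property. Suppose finitely many experts have masses $0<y_i\le v\le1$ with total $M\ge K_Jv^{1-|J|\epsilon}$. Then they can be assigned advice $\gamma_i\in S$ so that $\sum_iG(y_i,\xi_j(\gamma_i))>0$ for all $j\in J$.*

The lemma is the case $|J|=m$, $v=1$, with $K_0:=3K_J$.

For empty $J$ take $K_J:=1$. For nonempty $J$, take $P$ from the definition of a favorable family. Let it have $k$ atoms, the least probable of which has probability $p$. Put

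$$J':=\{j\in J\mid P\{\xi_j=1\}=1\},\qquad d:=\min_{j\in J\setminus J'}\mathbf E_PD(\xi_j).$$

Then $J'\ne J$ and $d>0$. Choose $K_J$ so that

$$K_J\ge4k/p,\qquad K_J\ge2K_{J'},\qquad dK_J/4>2kC+2C(K_{J'}+1).\tag{12}$$

Order the masses so that $y_1\ge y_2\ge\cdots$. Let $l$ be the first index with $y_1+\dots+y_l\ge M/2$, and put $\tau:=y_l^{\,1-|J'|\epsilon}$. Since $y_l\le v\le1$ and $|J'|<|J|\le m$,

$$M\ge K_Jv,\qquad y_l\le\tau,\qquad M\ge My_l^\epsilon\ge K_J\tau.\tag{13}$$

*First assignment.* Take the experts in order. Assign each to an atom $\gamma$ whose current load (the mass assigned to it) is at most $P(\gamma)$ times the total mass assigned so far. Such an atom always exists.

At any stage no load exceeds its proportional share by more than $v$. Hence none falls short of its share by more than $kv$. By (12) and (13), the experts $1,\dots,l$ therefore put mass at least $P(\gamma)M/4$ on each atom $\gamma$.

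The final load of $\gamma$ is at most $P(\gamma)M+y_l$. This is clear if the last expert assigned to $\gamma$ has index at least $l$. Otherwise the load is at most $P(\gamma)M/2+v\le P(\gamma)M$. The deviations of the final loads from $P(\gamma)M$ sum to zero, so their moduli sum to at most $2ky_l$.

Let $j\in J\setminus J'$. Since $\mathbf E_P\xi_j\ge1$, the linear parts of the terms $G(y_i,\xi_j(\gamma_i))$ sum to at least $-2kCy_l$. The other parts are nonnegative, and those with $i\le l$ sum to at least $dMy_l^\epsilon/4$. By (13),

$$\sum_iG(y_i,\xi_j(\gamma_i))\ge(dK_J/4-2kC)\,\tau.\tag{14}$$

For $j\in J'$ every term of this sum is zero.

*Correction.* The experts with $i\ge l$ have masses at most $y_l\le\tau$ and total mass greater than $M/2\ge K_{J'}\tau$. So some set $I$ of them has total mass between $K_{J'}\tau$ and $(K_{J'}+1)\tau$. Reassign the experts in $I$ by the inductive hypothesis for $J'$, with $y_l$ in the role of $v$.

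For $j\in J'$ the sum is now positive. For $j\in J\setminus J'$ it has changed by at most $2C(K_{J'}+1)\tau$, so it is still positive by (12) and (14). ∎
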